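\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{1-norm minimization and minimum rank for generalized inverses of symmetric matrices: the price of symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{generalized inverse} of a rank-$r$ matrix $A$ is a matrix $H$ with $AHA=A$. It is \emph{reflexive} if its rank is $r$, the least possible. When $A$ is symmetric, $(H+H^\top)/2$ is a symmetric generalized inverse of no greater (vector) 1-norm, but its rank can be $2r$. Xu, Fampa and Lee showed that symmetry, reflexivity and minimum 1-norm can be had together when $r=1$, and when $r=2$ and $A$ is nonnegative. We determine, up to constants, what is lost in every other rank.

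We compare the best symmetric generalized inverse of rank at most $2r-k$ with the best reflexive one. For all $r\ge2$ and $1\le k\le r$, the worst-case ratio of their 1-norms is $1+\Theta(k/\sqrt r)$. In particular, requiring a reflexive generalized inverse to be symmetric costs a factor $\Theta(\sqrt r)$. For large $r$, one positive-semidefinite matrix gives the lower bound for all $k$, although it has a 1-norm minimizing reflexive generalized inverse with only $r$ nonzeros. For $k\ge3$, the same estimate holds over nonnegative matrices. The main tool is a Kashin-type inequality for symmetric forms that vanish on a random subspace.
\end{abstract}

\section{Introduction}

Symmetric singular systems $Ax=b$, such as the normal equations of a rank-deficient least-squares problem, often have to be solved for many right-hand sides. Any $H$ satisfying the first of the Moore-Penrose properties
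\begin{align}
AHA&=A, \tag{P1}\\
HAH&=H \tag{P2}
\end{align}
solves all consistent systems through $x:=Hb$. Such an $H$ is a \emph{generalized inverse}. It has $\rank(H)\ge\rank(A)$, with equality exactly when P2 holds, in which case $H$ is \emph{reflexive} (see \cite{XFL}). Low rank and symmetry are both useful. So is a small 1-norm, the usual surrogate for sparsity. Our subject is the conflict among these three goals.

All matrices are real. We write $\|X\|_1:=\sum_{ij}|X_{ij}|$, $\|X\|_{\max}:=\max_{ij}|X_{ij}|$ and $\langle X,Y\rangle:=\tr(X^\top Y)$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. We write $X[S,S']$ for a submatrix, $X[S]$ for $X[S,S]$, and $\mathbf 1$ for an all-ones vector. A \emph{block solution} has the inverse of a nonsingular $r\times r$ submatrix $A[S,S']$, $r:=\rank(A)$, in rows $S'$ and columns $S$, and zeros elsewhere. It is a reflexive generalized inverse, and for symmetric $A$ it is symmetric when $S=S'$.

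For a symmetric $A$ of rank $r\ge1$, and $\rho\ge r$, let
\[
z(A):=\min\{\|H\|_1:\ \mathrm{P1},\ \mathrm{P2}\},\qquad
z_\rho(A):=\min\{\|H\|_1:\ \mathrm{P1},\ H=H^\top,\ \rank(H)\le\rho\}.
\]
Symmetrizing gives $z_{2r}(A)\le z(A)$. For $1\le k\le r$, the \emph{price of symmetry} is
\[
\pi(r,k):=\sup\{z_{2r-k}(A)/z(A):\ A=A^\top,\ \rank(A)=r\}.
\]
So $\pi(r,r)$ compares symmetric reflexive generalized inverses with arbitrary reflexive ones. We write $\pi^+(r,k)$ for the supremum over entrywise nonnegative $A$.

\medskip\noindent{\bf Previous work:}
Fampa and Lee \cite{FL18} introduced block solutions. Xu, Fampa and Lee \cite{XFL} proved that if a symmetric $A$ has rank one, or has rank two and is nonnegative, then some symmetric block solution has minimum 1-norm among all generalized inverses. Hence $\pi(1,1)=\pi^+(2,k)=1$. They remark that in general symmetry is not compatible with minimizing the 1-norm over reflexive generalized inverses, but they do not quantify this. The local search of \cite{XFLP} gives $\pi(r,k)\le r^2$. Both \cite{XFLP} and \cite{MFL} point out that symmetrization can raise the rank, and \cite{MFL} observes a trade-off between rank and sparsity in experiments. For generalized inverses with $AH$ symmetric, \cite{FLP} studies a rank--norm trade-off numerically, and \cite{FL26} bounds the cost of limiting the number of nonzero rows. We know of no earlier lower bound on $\pi$ that grows with $r$.

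\medskip\noindent{\bf Our main contributions:}
We prove that there is an absolute constant $c>0$ such that
\begin{equation}\label{main}
1+c\,\frac{k}{\sqrt r}\ \le\ \pi(r,k)\ \le\ 1+\sqrt8\,\frac{k}{\sqrt r}
\qquad(r\ge2,\ 1\le k\le r).
\end{equation}
Thus, in the worst case, each unit of rank removed after symmetrization costs a $\Theta(1/\sqrt r)$ fraction of $z(A)$. A constant-factor guarantee is possible at rank $2r-O(\sqrt r)$ and at no lower rank.

In \S\ref{sec:up}, (i) we prove the upper bound, together with $\pi(r,r)\le(1+\sqrt{2r})/2$. In \S\ref{sec:low}, (ii) we show by explicit matrices that $\pi(r,r)\ge(1+\sqrt r)/4$ when $r\ge16$ is a power of 4, (iii) we prove the lower bound in \eqref{main}, and (iv) we extend it to nonnegative matrices for $3\le k\le r$. So the theorems of \cite{XFL} fail in rank two without nonnegativity, and in rank three with it, even if block structure is given up.

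Item (iii) rests on an inequality proved in \S\ref{sec:kashin}. It is an analogue, for bilinear forms, of Kashin's theorem \cite{Kashin} that the vectors of a random half-dimensional subspace of $\R^n$ satisfy $\|x\|_1\ge c'\sqrt n\,\|x\|_2$. Its proof follows the general plan that Gluskin \cite{Gluskin} and Szarek \cite{Szarek} used for operators on random normed spaces. Related phenomena are the product expansion of random codes \cite{KP}, and the estimates in \cite{West} for matrices that are sparse in every row and column. We use none of these results.

\section{Upper bound}\label{sec:up}

We lower the rank of the symmetrized matrix by projecting along null vectors of $A$. Part (i) below is in the spirit of classical bounds on projection constants \cite{KS,KLL}. Part (ii) uses the volume-sampling average of \cite{DRVW,AB}.

\begin{theorem}\label{thm:up}
Let $A$ be symmetric of rank $r\ge1$. Then
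\begin{enumerate}
\item[(i)] $z_r(A)\le\frac12(1+\sqrt{2r})\,z(A)$;
\item[(ii)] $z_{2r-k}(A)\le(1+\sqrt8\,k/\sqrt r)\,z(A)$ for $1\le k\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H$ attain $z(A)$, and scale $A$ so that $\|H\|_1=1$. Put
\[
\hat H:=\frac12\begin{bmatrix}0&H\\H^\top&0\end{bmatrix},\qquad C:=[\,I\ \ I\,].
\]
Delete the zero rows and columns of $\hat H$, and the matching columns of $C$. The remaining indices fall into two \emph{sides}, one for each diagonal zero block. Let $p_i>0$ be the 1-norm of row $i$ of $\hat H$, so the $p_i$ sum to $1/2$ on each side. Let
\[
P:=\diag(p),\qquad L_0:=P^{-1/2}\hat HP^{-1/2},\qquad B:=ACP^{1/2}.
\]
By Cauchy--Schwarz, $|x^\top\hat Hy|^2\le(x^\top Px)(y^\top Py)$, so $\|L_0\|_2\le1$. Also $\rank(L_0)=2r$ and $BL_0B^\top=A$.

If $L$ is symmetric and $BLB^\top=A$, then $CP^{1/2}LP^{1/2}C^\top$ is a symmetric generalized inverse of $A$. Its rank is at most $\rank(L)$, and its 1-norm is at most
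\[
|L|_p:=\sum_{ij}\sqrt{p_ip_j}\,|L_{ij}|\ \le\ \|L\|_F .
\]
Note that $|L_0|_p=1$. The matrix $B$ maps the range of $L_0$ onto the range of $A$. Hence $\mathcal K:=\operatorname{range}(L_0)\cap\ker B$ has dimension $r$. Let $\Pi$ be the orthogonal projector onto $\mathcal K$, and $\Pi'$ the one onto its orthogonal complement in $\operatorname{range}(L_0)$.

(i) Take $L:=\Pi'L_0\Pi'$. It has rank at most $r$, and $BLB^\top=A$ because $B\Pi=0$. With respect to $\Pi'$ and $\Pi$, the four blocks of $L-L_0/2$ are those of $L_0/2$, up to sign. So
\[
|L|_p\le\tfrac12+\tfrac12\|L_0\|_F\le\tfrac12(1+\sqrt{2r}).
\]

(ii) For $k>r/4$ this follows from (i), so let $k\le r/4$. Choose a side $\Omega$ with $\tr\Pi[\Omega]\ge r/2$. Let $\gamma_j:=\sum_{S\subseteq\Omega,\,|S|=j}\det\Pi[S]$. This is the $j$-th elementary symmetric function of the eigenvalues of $\Pi[\Omega]$, which lie in $[0,1]$. Therefore
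\[
j\gamma_j\ge(r/2-j+1)\gamma_{j-1}\ge(r/4)\gamma_{j-1}\qquad(1\le j\le k),
\]
and in particular $\gamma_k>0$. Summing over the $k$-sets $S\subseteq\Omega$ with $\Pi[S]$ nonsingular, Cramer's rule gives
\[
\sum_S\det\Pi[S]\sum_{j\in S}p_j(\Pi[S]^{-1})_{jj}
=\sum_S\sum_{j\in S}p_j\det\Pi[S\setminus j]\le\frac{\gamma_{k-1}}2\le\frac{2k}r\gamma_k .
\]
Fix $S$ with $\sum_{j\in S}p_j(\Pi[S]^{-1})_{jj}\le2k/r$. Let $Z:=\Pi[:,S]\,\Pi[S]^{-1}$ and $E:=I[:,S]$. The columns $z_j$ of $Z$ lie in $\mathcal K$, and $E^\top Z=I$, and $\|z_j\|_2^2=(\Pi[S]^{-1})_{jj}$.

Take $M:=I-ZE^\top$ and $L:=ML_0M^\top$. Then $BM=B$, so $BLB^\top=A$. Because $MZ=0$, we have $\rank(L)\le2r-k$. Because $S$ lies on one side, $L_0[S]=0$, and so $L=L_0-ZE^\top L_0-L_0EZ^\top$. Finally, $\sum_i\sqrt{p_i}\,|(L_0)_{ji}|=\sqrt{p_j}$ and $\sum_i\sqrt{p_i}\,|Z_{ij}|\le\|z_j\|_2$. Hence
\[
|L|_p\le1+2\sum_{j\in S}\sqrt{p_j}\,\|z_j\|_2\le1+2\sqrt{k\cdot 2k/r}. \qedhere
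\]
\end{proof}

\section{Lower bounds}\label{sec:low}

All of our examples come from one family. For a nonsingular symmetric $T\in\R^{r\times r}$, let
\[
V:=[\,I\ \ T\,],\qquad A_T:=V^\top T^{-1}V=\begin{bmatrix}T^{-1}&I\\I&T\end{bmatrix}.
\]
The matrix $A_T$ has rank $r$. Because $V$ has full row rank,
\begin{equation}\label{gi}
H\text{ is a generalized inverse of }A_T\iff VHV^\top=T .
\end{equation}
An off-diagonal identity block gives a block solution $H_0$, with symmetrization $K$:
\[
H_0:=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad K:=\frac12\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
Both have 1-norm $r$. So $z(A_T)\le r$ for every $T$, and it remains to choose $T$ so that $z_\rho(A_T)$ is large.

\subsection{Small rank}

Symmetry already has a price in rank two.

\begin{theorem}\label{thm:small}
For every $r\ge2$, there is a $T$ with $z_{2r-1}(A_T)>r$.
\end{theorem}

\begin{proof}
Take $T:=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ if $r=2$, and $T:=I-\frac2r\mathbf 1\mathbf 1^\top$ otherwise. Then $T^{-1}=T$, $\|T\|_{\max}<1$, and $T$ has no zero on its diagonal. By \eqref{gi}, every generalized inverse $H$ has $\langle A_T,H\rangle=\tr(T^{-1}VHV^\top)=r$. So $\|H\|_1\le r$ forces $H$ to vanish outside the support of $K$.

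If $H$ is also symmetric, then its off-diagonal blocks equal one diagonal matrix $D$, and \eqref{gi} reads $DT+TD=T$. The diagonal entries give $D=I/2$. So $H=K$, which has rank $2r$. The claim follows because the minimum defining $z_{2r-1}$ is attained.
\end{proof}

\subsection{Reflexive solutions}

For $k=r$, a weak-duality argument in the style of \cite{XFL} gives explicit examples. Linear optimization alone cannot help, because $K$ is feasible for the linear relaxation. The additional fact we use is that a symmetric reflexive generalized inverse of a positive-semidefinite $A$ is positive semidefinite, since $H=H^\top AH$.

\begin{theorem}\label{thm:explicit}
Let $r\ge16$ be a power of $4$, and let $0<\epsilon\le1/4$. There is an explicit positive-definite $T$ such that every positive-semidefinite generalized inverse $H$ of $A_T$, of any rank, satisfies
\[
\|H\|_1\ge r\cdot\frac{1+(1-2\epsilon)\sqrt r}{4(1+\epsilon)} .
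\]
Consequently, $\pi(r,r)\ge(1+\sqrt r)/4$.
\end{theorem}

\begin{proof}
We start from a standard family of bent functions. Let $q:=\sqrt r$, index $\R^r$ by $\mathbb F_q^2$, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. Let $\Phi$ be the symmetric orthogonal matrix with entry $q^{-1}(-1)^{\mathrm{Tr}(ax+by)}$ in position $((a,b),(x,y))$. For $u\in\mathbb F_q$, put
\[
Q_u:=\Phi\,\diag\big((-1)^{\mathrm{Tr}(uxy)}\big)_{(x,y)}\,\Phi .
\]
Then $Q_uQ_v=Q_{u+v}$. For $u\ne0$, summing first over $x$ shows that the entry of $Q_u$ in position $((a,b),(a',b'))$ is $q^{-1}(-1)^{\mathrm{Tr}((a+a')(b+b')/u)}$. Fix distinct nonzero $u,v$, and let $Q:=Q_u$ and $R:=Q_v$. These are commuting symmetric involutions, $\tr Q=\sqrt r$, and all entries of $Q$, $R$ and $QR$ are $\pm1/\sqrt r$.

The orthogonal projectors $\Pi_0:=(I+Q)/2$ and $\Pi_\pm:=(I-Q)(I\pm R)/4$ sum to $I$. Let
\[
T:=\Pi_0+\epsilon^2\Pi_++\epsilon^{-2}\Pi_- .
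\]
Our dual solution is $Y:=Y_0\otimes\Pi_0+Y_+\otimes\Pi_++Y_-\otimes\Pi_-$, where
\[
Y_0:=\begin{bmatrix}\frac12&\frac12\\[2pt]\frac12&\frac12\end{bmatrix},\qquad
Y_+:=\begin{bmatrix}-1-\epsilon&-\frac12\\[2pt]-\frac12&\epsilon\end{bmatrix},\qquad
Y_-:=\begin{bmatrix}\epsilon&-\frac12\\[2pt]-\frac12&-1-\epsilon\end{bmatrix}.
\]
The off-diagonal blocks of $Y$ are $Q/2$, and its diagonal blocks are $Q/2\mp(\frac12+\epsilon)(R-QR)/2$. Hence $\|Y\|_{\max}\le(1+\epsilon)/\sqrt r$.

Let $v_0:=(1,1)^\top$, $v_+:=(1,\epsilon^2)^\top$ and $v_-:=(\epsilon^2,1)^\top$. Then $Y_0=\frac12v_0v_0^\top$. Also $Y_\pm+v_\pm v_\pm^\top/\epsilon\succeq0$, because its diagonal is positive and its determinant is at least $1-\epsilon-\epsilon^2-\frac14>0$. Moreover,
\[
\Pi_0V=v_0^\top\otimes\Pi_0,\qquad \Pi_+V=v_+^\top\otimes\Pi_+,\qquad \Pi_-V=\epsilon^{-2}v_-^\top\otimes\Pi_- .
\]
So \eqref{gi} gives $\langle v_0v_0^\top\otimes\Pi_0,H\rangle=\tr\Pi_0$ and $\langle v_\pm v_\pm^\top\otimes\Pi_\pm,H\rangle=\epsilon^2\tr\Pi_\pm$. Because $H\succeq0$,
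\[
\frac{1+\epsilon}{\sqrt r}\|H\|_1\ge\langle Y,H\rangle\ge\tfrac12\tr\Pi_0-\epsilon\tr(\Pi_++\Pi_-)\ge\frac{r+\sqrt r}4-\frac{\epsilon r}2 .
\]
This is the stated bound. The last claim follows on letting $\epsilon\to0$.
\end{proof}

\subsection{Intermediate rank}

When $k<r$, a symmetric generalized inverse of rank $2r-k$ need not be semidefinite, and we turn to a random $T$. From now on, $G\in\R^{r\times r}$ is symmetric with independent entries on and above the diagonal. They are $N(0,1/r)$ above the diagonal and $N(0,2/r)$ on it. We set $T:=4I+G$. The following inequality is proved in \S\ref{sec:kashin}.

\begin{theorem}\label{thm:kashin}
There is an absolute constant $c_0>0$ such that the following holds with probability tending to one as $r\to\infty$. We have $I\preceq T\preceq7I$, and every symmetric $F\in\R^{2r\times2r}$ with $VFV^\top=0$ satisfies
\[
\|F\|_1\ge c_0\sqrt r\;k\,\sigma_k(F)\qquad(k=1,\dots,2r).
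\]
\end{theorem}

\begin{theorem}\label{thm:low}
For every sufficiently large $r$, there is a $T$ with the following properties.
\begin{enumerate}
\item[(i)] $A_T$ is positive semidefinite, and its nonzero eigenvalues lie in $[2,8]$.
\item[(ii)] The block solution $H_0$ has minimum 1-norm among all generalized inverses of $A_T$.
\item[(iii)] $z_{2r-k}(A_T)\ge r+\frac14c_0k\sqrt r$ for every $1\le k\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $T$ as in Theorem \ref{thm:kashin}. The nonzero eigenvalues of $A_T$ are the eigenvalues of $T+T^{-1}$, which gives (i).

Let $H$ be a symmetric generalized inverse, and let $F:=H-K$, so that $VFV^\top=0$. Let $s$ be the sum of $|F_{ij}|$ over the support of $K$. Then $s$ is the inner product of $F$ with a signed permutation matrix. So, for large $r$,
\[
s\le\sum_j\sigma_j(F)\le\frac{1+\ln(2r)}{c_0\sqrt r}\|F\|_1\le\tfrac14\|F\|_1 .
\]
Therefore
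\[
\|H\|_1\ge\|K\|_1+\|F\|_1-2s\ge r+\tfrac12\|F\|_1 .
\]
Symmetrizing does not increase the 1-norm, so (ii) follows.

Suppose that $\rank(H)\le2r-k$. On $\ker H$, which has dimension at least $k$, we have $\|Fx\|_2=\|Kx\|_2=\|x\|_2/2$. So $\sigma_k(F)\ge1/2$ and $\|F\|_1\ge c_0k\sqrt r/2$. This gives (iii).
\end{proof}

Theorem \ref{thm:small} covers the finitely many remaining ranks. So there is an absolute $c>0$ such that, for every $r\ge2$, some $T$ satisfies
\begin{equation}\label{allr}
z_{2r-k}(A_T)\ge r\,(1+ck/\sqrt r)\qquad(1\le k\le r).
\end{equation}
Together with Theorem \ref{thm:up}, this proves \eqref{main}.

\subsection{Nonnegative matrices}

One extra unit of rank is enough to make these examples nonnegative.

\begin{corollary}
For $3\le k\le r$, we have $\pi^+(r,k)\ge1+\frac c3\,k/\sqrt r$. In particular, $\pi^+(3,3)>1$.
\end{corollary}

\begin{proof}
We construct an example of rank $r+1$, where $r\ge2$ and $3\le k\le r+1$. Take $T$ as in \eqref{allr}, fix $\tau>0$ with $\tau^2\ge\|A_T\|_{\max}$, and let $\mu>0$. Put
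\[
V':=\begin{bmatrix}V&0\\ \tau\mathbf 1^\top&\mu\end{bmatrix},\qquad
A':=V'^\top\begin{bmatrix}T^{-1}&0\\0&1\end{bmatrix}V'
=\begin{bmatrix}A_T+\tau^2\mathbf 1\mathbf 1^\top&\tau\mu\mathbf 1\\ \tau\mu\mathbf 1^\top&\mu^2\end{bmatrix}.
\]
Then $A'$ is nonnegative of rank $r+1$. Its generalized inverses are the $H'$ with $V'H'V'^\top=\diag(T,1)$. The leading $2r\times2r$ block of such an $H'$ is a generalized inverse of $A_T$. Hence
\[
z_{2(r+1)-k}(A')\ge z_{2r-(k-2)}(A_T)\ge r\big(1+c(k-2)/\sqrt r\big).
\]
On the other hand, let $W$ be $I_{2r}$ with the row $-(\tau/\mu)\mathbf 1^\top$ appended, and let $e$ be the last standard unit vector. Then $WH_0W^\top+\mu^{-2}ee^\top$ is a generalized inverse of $A'$ of rank $r+1$. So $z(A')\le(1+\tau/\mu)^2r+\mu^{-2}$. Let $\mu\to\infty$, and use $k-2\ge k/3$.
\end{proof}

\section{Forms that vanish on a random subspace}\label{sec:kashin}

We now prove Theorem \ref{thm:kashin}. We first cover the matrices of small 1-norm by a small net. We then show that a fixed matrix with $k$ large singular values is very unlikely to come close to vanishing on the row space of $V$. For fixed $k$, both estimates are on the scale $e^{kr}$, which is why no logarithm is lost.

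Let $\nu(X,\alpha)$ be the number of singular values of $X$ that exceed $\alpha$. We repeatedly use the standard inequalities
\[
\nu(X+X',\alpha+\alpha')\le\nu(X,\alpha)+\nu(X',\alpha'),\qquad
\nu(MXN,\alpha\|M\|_2\|N\|_2)\le\nu(X,\alpha).
\]
We also use two standard facts about $G$ (see \cite{DS}). First, $\|G\|_2\le3$ with probability tending to one. Second, $O^\top GO$ has the same law as $G$ for each fixed orthogonal $O$. In particular, the entries of $O^\top TO$ on and above the diagonal are independent, and those above it are $N(0,1/r)$.

\subsection{A net}

We use random rounding, as in Maurey's empirical method \cite{Pisier}. The step size depends on the row, with coarser steps in lighter rows.

\begin{lemma}\label{lem:net}
There is an absolute constant $C$ such that, for all $n\ge1$ and $t>0$, there is a set $\mathcal N$ of at most $e^{C(1+tn)}$ symmetric $n\times n$ matrices with the following property. For each symmetric $F$ with $\|F\|_1\le t\sqrt n$, some $F'\in\mathcal N$ has $\tr(F'-F)^4\le72t$.
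\end{lemma}

\begin{proof}
Let $x_i:=n^{-1/2}\sum_j|F_{ij}|$, so that $\sum_ix_i\le t$. Put
\[
m:=\lceil n^{1/3}\rceil,\qquad s_i:=\min\{m,\lceil x_i^{-1/2}\rceil\},\qquad s_{ij}:=\min\{s_i,s_j\},
\]
with $s_i:=m$ if $x_i=0$. Independently for $i\le j$, round $\sqrt nF_{ij}$ without bias to one of the two adjacent multiples of $s_{ij}$. Let $Z$ be the resulting symmetric integer matrix, and let $F':=Z/\sqrt n$ and $\xi:=F'-F$. Then $\E\|Z\|_1=\sqrt n\|F\|_1\le tn$.

We have $|\xi_{ij}|\le s_i/\sqrt n$ and $\E\xi_{ij}^2\le s_i|F_{ij}|/\sqrt n$. If $x_i\ge1$, then $s_i=1$, and otherwise $s_i\le2x_i^{-1/2}$. So
\[
\sum_j\E\xi_{ij}^2\le\min\{s_i^2,\,s_ix_i\}\le2\sqrt{x_i},\qquad
\sum_j\E\xi_{ij}^4\le s_i^3x_i/n\le8x_i .
\]
A term $\xi_{ij}\xi_{jh}\xi_{hl}\xi_{li}$ of $\tr\xi^4$ has mean zero unless $i=h$ or $j=l$. Hence
\[
\E\tr\xi^4\le2\sum_i\E\Big(\sum_j\xi_{ij}^2\Big)^2\le2\sum_i(4x_i+8x_i)\le24t .
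\]
By Markov's inequality, some outcome has both $\tr\xi^4\le72t$ and $\|Z\|_1\le3tn$.

It remains to count the matrices $Z$ that can arise. The vector $s\in\{1,\dots,m\}^n$ satisfies $\sum_{i:\,s_i<m}s_i^{-2}\le t$. So at most $tn^{2/3}$ of its entries are less than $m$, and there are at most $(1+nm)^{tn^{2/3}}=e^{O(tn)}$ possibilities for $s$. For a given $s$, the number of possible $Z$ with $\|Z\|_1\le3tn$ is at most
\[
e^{3tn}\prod_{i\le j}\ \sum_{y\in s_{ij}\mathbb Z}e^{-|y|}
\le\exp\Big(3tn+4\sum_{i\le j}e^{-s_{ij}}\Big)
\le\exp\Big(3tn+4n\sum_ie^{-s_i}\Big).
\]
Because $e^{-s_i}\le s_i^{-2}$, we have $n\sum_ie^{-s_i}\le tn+n^2e^{-m}$. The last term is bounded by an absolute constant.
\end{proof}

\subsection{A fixed matrix}

The next estimate allows an arbitrary deterministic shift.

\begin{lemma}\label{lem:gauss}
Let $r$ be sufficiently large, $q\ge1$, and $\alpha>0$. Let $\Gamma$ have at least $q+r/8$ rows and independent $N(0,1/r)$ entries. If $B$ and $Y$ are fixed and $\nu(Y,\alpha)\ge q$, then
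\[
\Pr\big[\nu(B+\Gamma Y,\alpha/30)\le q/2\big]\le e^{-qr/32}.
\]
\end{lemma}

\begin{proof}
Choose $N$ with $q$ columns and $\|N\|_2\le1/\alpha$ such that $YN$ has orthonormal columns. Then $X:=(B+\Gamma Y)N$ has $q$ independent Gaussian columns, each with covariance $I/r$. The event in question implies $\nu(X,1/30)\le q/2$.

In that case, with $\ell:=\lceil q/2\rceil$, there is a $q\times\ell$ matrix $U$ with orthonormal columns and $\|XU\|_2\le1/30$. By Cauchy--Binet, some $\ell$-set $S$ has $|\det U[S,:]|\ge2^{-q/2}\ge2^{-\ell}$. Let $\Theta$ project orthogonally onto the complement of the span of the columns of $X$ outside $S$. Then $\Theta XU=\Theta X[:,S]\,U[S,:]$. So the $\ell$-dimensional volume spanned by the columns of $\Theta X[:,S]$ is at most $15^{-\ell}$.

Now fix $S$. That volume is $h_1\cdots h_\ell$, where $h_i$ is the distance from the $i$-th column in $S$ to the span of the earlier columns in $S$ and the columns outside $S$. Given those columns, $h_i$ is the length of a Gaussian vector with covariance $I/r$ in a space of some dimension $d\ge r/8$. Multiplying the maximum density by the volume of a ball gives, for $0\le x\le1/5$,
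\[
\Pr[h_i\le x]\le(erx^2/d)^{d/2}\le(5x)^{r/8}.
\]
So the conditional mean of $(5h_i)^{-r/16}$ is at most $2$. By Markov's inequality,
\[
\Pr[h_1\cdots h_\ell\le15^{-\ell}]\le(2\cdot3^{-r/16})^\ell .
\]
There are at most $4^\ell$ sets $S$, and $8\cdot3^{-r/16}\le e^{-r/16}$ for large $r$.
\end{proof}

We also need a form of Szarek's dichotomy between ``mixing'' operators and nearly scalar ones \cite{Szarek}. We include a proof.

\begin{lemma}\label{lem:mix}
Let $B\in\R^{r\times r}$, $q\ge1$ and $\alpha>0$. At least one of the following holds:
\begin{enumerate}
\item[(a)] some $U$ with $q$ orthonormal columns has $\nu((I-UU^\top)BU,\alpha)=q$;
\item[(b)] some $\lambda\in\R$ has $\nu(B-\lambda I,2\alpha)\le4(q-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $u$, let $w(u):=Bu-(u^\top Bu)u$. Greedily choose unit vectors $u_1,u_2,\dots$ with $\|w(u_i)\|_2>\alpha$, where $u_i$ is orthogonal to $u_j$, $Bu_j$, $B^\top u_j$ and $B^\top Bu_j$ for all $j<i$. The planes spanned by $u_i$ and $Bu_i$ are mutually orthogonal. If we obtain $q$ vectors, let them be the columns of $U$. Then $(I-UU^\top)BU$ has the orthogonal columns $w(u_i)$, and (a) holds.

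Otherwise, $\|w(u)\|_2\le\alpha$ for every unit vector $u$ in a subspace $\mathcal U$ of codimension at most $4(q-1)$. We may assume $\mathcal U\neq\{0\}$. Let $a$ and $b$ be the maximum and minimum of $u^\top Bu$ over these vectors. If $a>b$, they are attained at orthonormal vectors $x$ and $y$. With $u:=(x+y)/\sqrt2$ and $v:=(x-y)/\sqrt2$, we get
\[
a-b=v^\top w(u)+u^\top w(v)\le2\alpha .
\]
So for $\lambda:=(a+b)/2$, the restriction of $B-\lambda I$ to $\mathcal U$ has norm at most $2\alpha$. This gives (b).
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $\eta:=10^{-11}$, and let $r$ be sufficiently large. If $F\in\R^{2r\times2r}$ is a fixed symmetric matrix with $\nu(F,1)\ge k\ge1$, then
\[
\Pr\big[\,\|T\|_2\le7\ \text{ and }\ \nu(VFV^\top,\eta)\le\eta k\,\big]\le2e^{-\eta kr}.
\]
\end{lemma}

\begin{proof}
Partition $F$ into $r\times r$ blocks:
\[
F=\begin{bmatrix}F_1&B^\top\\B&D\end{bmatrix},\qquad X:=VFV^\top=F_1+B^\top T+TB+TDT .
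\]
Let $\alpha_1:=10^{-8}$ and $\alpha_2:=3\cdot10^{-5}$. Let $q_1:=\lceil k/10^4\rceil$, $q_2:=\lceil k/10^3\rceil$ and $q_3:=\lceil k/20\rceil$. Because $k\le2r$, each $q_i$ is at most $r/8$. There are three cases, which depend only on $F$. In each, we show that $\|T\|_2\le7$ implies $\nu(X,\eta)>\eta k$, outside an event of probability at most $2e^{-q_1r/64}\le2e^{-\eta kr}$.

\smallskip\noindent{\bf Case 1.} $\nu(D,\alpha_1)\ge q_1$.
Choose an orthogonal matrix $O=[\,E\ \ U_1\ \ U_2\,]$ with $DE=E\Lambda$, where $\Lambda$ is diagonal of order $q_1$ with $|\Lambda_{ii}|>\alpha_1$. We may take $U_1$ and $U_2$ to have at least $r/4$ columns each. Let $\Gamma_i:=U_i^\top TE$, and condition on the entries of $O^\top TO$ outside $\Gamma_1$, $\Gamma_2$ and their transposes. Then $TU_i$ equals $E\Gamma_i^\top$ plus a fixed matrix. Hence
\[
U_1^\top XU_2=B'+\Gamma_1Y,\qquad Y:=E^\top(B+DT)U_2=E^\top BU_2+\Lambda\Gamma_2^\top,
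\]
where $B'$ depends only on $\Gamma_2$. Lemma \ref{lem:gauss}, applied to $Y^\top$, gives $\nu(Y,\alpha_1/30)\ge\lceil q_1/2\rceil$, except with probability $e^{-q_1r/32}$. Given such a $\Gamma_2$, a second application gives $\nu(X,\alpha_1/900)>q_1/4$, except with probability $e^{-q_1r/64}$. This suffices.

\smallskip
In the other two cases, $\nu(D,\alpha_1)\le q_1-1<k/10^4$. So $\|T\|_2\le7$ implies
\begin{equation}\label{TDT}
\nu(TDT,49\alpha_1)<k/10^4 .
\end{equation}
We apply Lemma \ref{lem:mix} to $B$ with $q_2$ and $\alpha_2$.

\smallskip\noindent{\bf Case 2.} Alternative (a) holds.
Let the columns of $E$ be an orthonormal basis for the range of $(I-UU^\top)BU$, and extend to an orthogonal matrix $O=[\,U\ \ E\ \ U_1\,]$. Let $\Gamma:=U_1^\top TE$, and condition on the entries of $O^\top TO$ outside $\Gamma$ and its transpose. Then $TU$ is fixed. Also $BU=U(U^\top BU)+E(E^\top BU)$. So
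\[
U_1^\top(X-TDT)U=B'+\Gamma\,E^\top BU
\]
with $B'$ fixed, and $\nu(E^\top BU,\alpha_2)=q_2$. By Lemma \ref{lem:gauss}, $\nu(X-TDT,10^{-6})>k/2000$, except with probability $e^{-q_2r/32}$. With \eqref{TDT}, this gives $\nu(X,10^{-6}-49\alpha_1)>k/2500$, which suffices.

\smallskip\noindent{\bf Case 3.} Alternative (b) holds.
Then $\Delta:=B-\lambda I$ has $\nu(\Delta,2\alpha_2)<k/250$. Let $X_0:=F_1+2\lambda T$, so that $X-X_0=\Delta^\top T+T\Delta+TDT$. When $\|T\|_2\le7$, we get $\nu(X-X_0,10^{-3})<k/100$, using \eqref{TDT} and $28\alpha_2+49\alpha_1<10^{-3}$. So it is enough to show that
\begin{equation}\label{X0}
\nu(X_0,1/450)>k/40 .
\end{equation}
Suppose that $|\lambda|>1/30$. The first $q_3$ columns and last $r-q_3$ rows of $X_0$ form a matrix $B'+\Gamma(2\lambda I)$, with $B'$ fixed and $\Gamma$ as in Lemma \ref{lem:gauss}. That lemma, with $\alpha=1/15$, gives \eqref{X0}, except with probability $e^{-q_3r/32}$.

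Suppose instead that $|\lambda|\le1/30$, and write
\[
F=\begin{bmatrix}X_0&0\\0&0\end{bmatrix}
+\begin{bmatrix}-2\lambda T&\lambda I\\ \lambda I&0\end{bmatrix}
+\begin{bmatrix}0&\Delta^\top\\ \Delta&D\end{bmatrix}.
\]
When $\|T\|_2\le7$, the second summand has norm at most $1/2$. The third has fewer than $k/100$ singular values above $10^{-3}$. Because $\nu(F,1)\ge k$, we get $\nu(X_0,0.499)>0.99k$, and \eqref{X0} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kashin}}

Fix $\delta>0$ with $72\delta(50/\eta)^4\le\eta/2$ and $2C\delta\le\eta/4$. For $1\le k\le2r$, let $\mathcal N_k$ be the net of Lemma \ref{lem:net} with $n=2r$ and $t=\delta k$. Apply Lemma \ref{lem:fixed}, with $\lceil k/2\rceil$ in place of $k$, to each $F'\in\mathcal N_k$ that has $\nu(F',1)\ge k/2$. The total failure probability is at most
\[
\sum_{k\ge1}e^{C(1+2\delta kr)}\cdot2e^{-\eta kr/2}\le2e^C\sum_{k\ge1}e^{-\eta kr/4}=o(1).
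\]
So, with probability tending to one, $I\preceq T\preceq7I$, and for all $k$,
\begin{equation}\label{good}
F'\in\mathcal N_k,\quad\nu(F',1)\ge k/2\quad\Longrightarrow\quad\nu(VF'V^\top,\eta)>\eta k/2 .
\end{equation}

Fix such a $T$, and note that $\|V\|_2^2\le50$. Let $F$ be symmetric with $VFV^\top=0$ and $\sigma_k(F)>0$, scaled so that $\sigma_k(F)=2$. Suppose that $\|F\|_1\le\delta k\sqrt{2r}$. Then some $F'\in\mathcal N_k$ has $\tr(F'-F)^4\le72\delta k$, and so
\[
\nu(F'-F,\eta/50)\le72\delta k\,(50/\eta)^4\le\eta k/2 .
\]
It follows that $\nu(F',1)\ge k-\eta k/2\ge k/2$. Because $VF'V^\top=V(F'-F)V^\top$, it also follows that $\nu(VF'V^\top,\eta)\le\eta k/2$. This contradicts \eqref{good}. Hence $\|F\|_1>\delta k\sqrt{2r}$, which is the theorem with $c_0:=\delta/\sqrt2$. \qed

\section{Conclusion and open questions}

For symmetric matrices of rank $r\ge2$, the worst-case price of a symmetric generalized inverse of rank at most $2r-k$, relative to the best reflexive one, is $1+\Theta(k/\sqrt r)$ for $1\le k\le r$. For nonnegative matrices the price is $1$ in rank two, by \cite{XFL}, and it obeys the same estimate as in general once $3\le k\le r$.

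Our constant $c$ is very small, and we have not tried to improve it. For $k=r$ and $r\ge16$ a power of 4, the price lies between $(1+\sqrt r)/4$ and $(1+\sqrt{2r})/2$. We do not know the sharp constant. We also do not have explicit matrices that attain the lower bound for all $k$, nor the corresponding trade-off for the number of nonzeros. Finally, the solutions of Theorem \ref{thm:up} need not be block solutions, so our results do not determine the approximation ratio of the best symmetric block solution, which was asked about in \cite{XFL}.

\begin{thebibliography}{99}\small

\bibitem{AB} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem{West} Counterexamples for West decomposition, the Salinas and Lindenstrauss--Tzafriri problems, and some other questions on Banach spaces. arXiv:2612.19979, 2026.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

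\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.

\bibitem{FL18} M. Fampa and J. Lee. On sparse reflexive generalized inverses. \emph{Oper. Res. Lett.} 46, 2018.

\bibitem{FL26} M. Fampa and J. Lee. Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees. arXiv:2611.09719, 2026.

\bibitem{FLP} M. Fampa, J. Lee and G. Ponte. Trading off 1-norm and sparsity against rank for linear models using mathematical optimization. arXiv:2011.02509, 2020.

\bibitem{Gluskin} E. D. Gluskin. The diameter of the Minkowski compactum is approximately equal to $n$. \emph{Funct. Anal. Appl.} 15, 1981.

\bibitem{KS} M. I. Kadec and M. G. Snobar. Some functionals over a compact Minkowski space. \emph{Math. Notes} 10, 1971.

\bibitem{KP} G. Kalachev and P. Panteleev. Two-sided robustly testable codes. arXiv:2206.09973, 2022.

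\bibitem{Kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.

\bibitem{KLL} H. K\"onig, D. R. Lewis and P.-K. Lin. Finite dimensional projection constants. \emph{Studia Math.} 75, 1983.

\bibitem{MFL} A. Machado, M. Fampa and J. Lee. Sparse symmetric generalized inverses for sparse symmetric matrices. arXiv:2605.26318, 2026.

\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

\bibitem{Szarek} S. J. Szarek. On the existence and uniqueness of complex structure and spaces with ``few'' operators. \emph{Trans. Amer. Math. Soc.} 293, 339--353, 1986.

\bibitem{XFL} L. Xu, M. Fampa and J. Lee. 1-norm minimization and minimum-rank structured sparsity for symmetric and ah-symmetric generalized inverses: rank one and two. arXiv:2010.11406, 2020.

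\bibitem{XFLP} L. Xu, M. Fampa, J. Lee and G. Ponte. Approximate 1-norm minimization and minimum-rank structured sparsity for various generalized inverses via local search. \emph{SIAM J. Optim.} 31, 2021. arXiv:1903.05744.

\end{thebibliography}
\end{document}
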